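# THE SHAPE OF THE EFFICIENT FRONTIER OF A MULTIPLE OBJECTIVE FRACTIONAL OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

The efficient frontiers of problems in which $k\ge2$ concave-convex ratios are maximized over a compact convex set are described. Up to countable unions and sets of $(k-1)$-dimensional measure zero, they are shown to be exactly the surfaces with bounded trade-offs whose normal lies in Zygmund's class. Alexandrov's theorem for concave problems is thereby replaced by a sharp law of the iterated logarithm. Corners, in contrast, are rigid. For $k\ge4$, a piecewise smooth surface with bounded trade-offs and in general position is a frontier if and only if, near each point, it is given by a maximum alone or a minimum alone.

## 1. Introduction

Weir [17] characterized the properly efficient points of a problem in which several concave-convex ratios are maximized, and proposed a dual for it. Later work has supplied other duals [3] and, for linear ratios, tests of proper efficiency [9] and connectedness theorems [4], [19]. In these respects fractional problems resemble concave ones. However, the frontier of a concave problem lies on a convex surface, while that of a fractional problem need not. It is natural to ask how much convexity remains, that is, which surfaces are frontiers of fractional problems.

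In this paper the question is treated for any number $k\ge2$ of objectives, the feasible set being compact. Section 3 gives a criterion in which primal and dual appear symmetrically, and determines the possible tangent cones at points where all multipliers are positive. Section 4 characterizes frontiers up to countable unions and null sets. At almost every point, a frontier departs from its tangent plane, at distance $r$, by at most a constant times
$$r^2\sqrt{\log(1/r)\,\log\log\log(1/r)} .$$
This rate is attained, and so there are problems for which all twice continuously differentiable scalarizations with nonzero gradient together miss almost every efficient value. Section 5 characterizes the piecewise smooth frontiers in general position for $k\ge4$. It also gives a polyhedral surface with $k=3$ that is not a frontier.

Several ideas are borrowed. The starting inequality comes from the proof of Theorem 4 of [17]. The symmetry is a multiple objective counterpart of the duality in [5], the exponential weights in Theorem 2 are akin to Li's convexification of smooth frontiers [10], and Lemma 4 is a formula of the type found by Mills [14]. Lemma 7 adapts Minty's parametrization [15] and Mignot's differentiability argument [13]; for linear ratios a monotone structure was used in [19]. Lemma 9 is a splitting argument of the kind in [16]. The law of the iterated logarithm for Zygmund's class goes back to Makarov [11] and Anderson and Pitt [1].

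## 2. Efficiency and proper efficiency

Consider the problem

(FP) 'maximize' $F(x)$ subject to $x\in S$.

Here $S\subset R^n$ is nonempty, compact and convex, and $F_i=f_i/g_i$, $i=1,\dots,k$. Each $f_i$ is continuous, concave and nonnegative on $S$, and each $g_i$ is continuous, convex and positive. Differentiability is not assumed. The *frontier* $\mathcal E$ is the set of efficient values, that is, of $w\in F(S)$ for which no other $z\in F(S)$ satisfies $z\geqq w$. Following Geoffrion [8], $w$ is a *properly efficient* value if, for some $M>0$ and all $z\in F(S)$,
$$z_i-w_i\le M\max_j\,(w_j-z_j),\qquad i=1,\dots,k.\tag{1}$$

Products, quotients and functions of vectors are taken componentwise, and $a\cdot b$ is the scalar product. Put $e=(1,\dots,1)$, $H=\{y:e\cdot y=0\}$ and $\Delta=\{\lambda\geqq0:e\cdot\lambda=1\}$. Measure means $(k-1)$-dimensional Hausdorff measure. A *box* is a product of $k$ compact intervals in $(0,\infty)$. The letters $c$ and $C$, when used for constants, denote positive numbers which may change from line to line.

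A *surface* is the graph $\Gamma=\{y+\varphi(y)e:y\in H\}$ of a Lipschitz function $\varphi:H\to R$. It has *bounded trade-offs* if (1) holds, with one $M$, for all $z,w\in\Gamma$. Distinct points of such a surface are incomparable. A surface with bounded trade-offs is called *fractional* if each of its nonempty intersections with a box is the frontier of some problem (FP).

Where $\varphi$ is differentiable, $\Gamma$ has the normal $\nu=e/k-\nabla\varphi$, with $e\cdot\nu=1$. This normal is positive if the tangent plane contains no nonzero vector $\xi\geqq0$, in particular if $\Gamma$ has bounded trade-offs. Conversely, a $C^1$ surface whose normals stay in a compact subset of $(0,\infty)^k$ has bounded trade-offs, since each chord is orthogonal to some normal.

A *system of weights* on an open part of a surface is a pair of upper semicontinuous maps $G,\Lambda$, whose values are nonempty compact convex sets of positive vectors in $\Delta$, such that
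$$(\lambda\gamma)\cdot(z-w)\le0\qquad\text{whenever }\lambda\in\Lambda(w),\ \gamma\in G(z).\tag{2}$$

Such a system arises from (FP) as follows. The boundary $\partial A$ of $A=F(S)-R^k_+$ is a surface containing $\mathcal E$. For $w\in\partial A$ with $w>0$, let $\Lambda(w)$ consist of the $\lambda\in\Delta$ satisfying
$$\lambda\cdot\big(f(x)-w\,g(x)\big)\le0\qquad\text{for all }x\in S.\tag{3}$$
Let $G(w)$ consist of the vectors $v/(e\cdot v)$ such that $g(x)\leqq v$ and $wv\leqq f(x)$ for some $x\in S$. Call $w$ *regular* if every member of $\Lambda(w)$ is positive, and let $\mathcal R$ be the set of regular points.

**LEMMA 1.** *(i) The set $\mathcal R$ is open in $\partial A$ and consists of properly efficient values, and $G,\Lambda$ is a system of weights on it.*

*(ii) The set $\mathcal E\setminus\mathcal R$ is null.*

*(iii) If $\mathcal E=\Gamma\cap Q$, where $\Gamma$ has bounded trade-offs and $Q$ is a box, then $\Gamma\cap\operatorname{int}Q$ is an open subset of $\mathcal R$.*

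Proof. (i) The concave functions $f_i-w_ig_i$ are nowhere all positive, so $\Lambda(w)\neq\emptyset$ by the theorem of the alternative for convex functions [12]. Taking $v=g(x)$, where $F(x)\geqq w$, shows that $G(w)\ne\emptyset$. Both maps have convex values and, since $S$ is compact, closed graphs. Hence they are upper semicontinuous and $\mathcal R$ is open. If $g(x)\leqq v$ and $zv\leqq f(x)$, then $v(z-w)\leqq f(x)-wg(x)$, so (3) implies (2).

As in [17], write (3) as $(\lambda g(x))\cdot(F(x)-w)\le0$. For $\lambda>0$ the coefficients are bounded above and away from zero, and this gives (1). Since $w\in A$, it follows that $w\in F(S)$.

(ii) The set $\mathcal E$ is a $G_\delta$ subset of $F(S)$, and meets each line parallel to an axis at most once. By Fubini's theorem it meets each hyperplane $w_i=0$ in a null set. Suppose that $w\in\mathcal E$, $w>0$, and $\lambda_i=0$ for some $\lambda\in\Lambda(w)$. Then no $x$ has $F_j(x)>w_j$ for all $j\ne i$. Thus $w$ lies on the cylinder $\partial A'\times R$, where $A'$ is formed without the $i$th objective. As $\partial A'$ is a Lipschitz graph of dimension $k-2$, Fubini's theorem applies again.

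(iii) Both $\Gamma$ and $\partial A$ are graphs over $H$, so $\Gamma\cap\operatorname{int}Q$ is open in $\partial A$. Let $w$ belong to it, and let $e_i$ be the $i$th unit vector. For small $s>0$ choose $t$ so that $z=w-se_i+te\in\Gamma$. Incomparability gives $0<t<s$. Thus $z_j>w_j$ for $j\ne i$, and (2) excludes $\lambda_i=0$. □

## 3. Duality

Inequality (2) characterizes frontiers, and it need only be verified up to a quadratic error.

**THEOREM 2.** *A surface $\Gamma$ with bounded trade-offs is fractional if and only if, for each box $Q$, there are a constant $C$ and functions $\lambda,\gamma$ from $\Gamma\cap Q$ to a compact subset of $(0,\infty)^k$ such that*
$$\big(\lambda(w)\gamma(z)\big)\cdot(z-w)\le C|z-w|^2\qquad\text{for all }z,w\in\Gamma\cap Q.\tag{4}$$

Proof. (⇒) Apply Lemma 1 to a box containing $Q$ in its interior.

(⇐) Suppose $\Gamma\cap Q\neq\emptyset$. For $K>0$ replace $\lambda(w)$ by $\lambda(w)\exp(Kw)$ and $\gamma(z)$ by $\gamma(z)\exp(-Kz)$. On the left of (4), this replaces each component $d_i$ of $d=z-w$ by $d_i\exp(-Kd_i)$. The latter is always at most $d_i$, and is at most $d_i-Kd_i^2$ if $d_i<0$. By (1), some $d_j\le-c|d|$. For large $K$ we therefore obtain (4) with $C=0$.

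Let $P$ be the closed convex hull of the points $(z\gamma(z),\gamma(z))$, and $D$ that of the points $(z\lambda(z),\lambda(z))$, where $z\in\Gamma\cap Q$. Consider the problems

(P) 'maximize' $u/v$ subject to $(u,v)\in P$,

(D) 'minimize' $\mu/\lambda$ subject to $(\mu,\lambda)\in D$.

Both take all their values in $Q$, and both take every value in $\Gamma\cap Q$. By bilinearity,
$$(\lambda v)\cdot(u/v-\mu/\lambda)=\lambda\cdot u-\mu\cdot v\le0\tag{5}$$
on $P\times D$. Hence each point of $\Gamma\cap Q$ is a properly efficient value of (P).

For $z\in R^k$ define $t(z)$ by $z-t(z)e\in\Gamma$. This function is continuous and, by incomparability, nondecreasing. Let $z$ be any value of (P). The polygonal path from the least corner of $Q$, through $z$, to the greatest corner must meet $\Gamma$ at some point $w$. Since $w$ is efficient and comparable with $z$, we have $z\leqq w$. Thus the frontier of (P) is exactly $\Gamma\cap Q$. □

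The argument following (5) applies equally to (D), and gives

**COROLLARY 3 (Duality).** *If $\Gamma$ is fractional, the problems (P) and (D) have the same frontier $\Gamma\cap Q$, and all their efficient values are properly efficient. Thus (D) is a dual for (P) in the sense of [17].* □

For nonempty compact convex sets $G,\Lambda$ of positive vectors in $\Delta$, put
$$\operatorname{val}(\xi)=\min_{\gamma\in G}\max_{\lambda\in\Lambda}\,(\lambda\gamma)\cdot\xi=\max_{\lambda\in\Lambda}\min_{\gamma\in G}\,(\lambda\gamma)\cdot\xi .\tag{6}$$
This function is strictly increasing in each variable and has exactly one zero on each line parallel to $e$. Its zero set is therefore a surface, which we call the *game cone* of $G$ and $\Lambda$.

**LEMMA 4.** *If a surface carries a system of weights near $w$, then it has a tangent cone at $w$, namely the game cone of $G(w)$ and $\Lambda(w)$.*

Proof. Let $z_l\to w$ on the surface, with $(z_l-w)/s_l\to\xi$ and $s_l\downarrow0$. Along a subsequence, members of $G(z_l)$ and $\Lambda(z_l)$ converge to some $\gamma'\in G(w)$ and $\lambda'\in\Lambda(w)$. Using (2) in both orders gives
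$$(\lambda\gamma')\cdot\xi\le0\le(\lambda'\gamma)\cdot\xi$$
for all $\lambda\in\Lambda(w)$ and $\gamma\in G(w)$. Thus $\operatorname{val}(\xi)=0$. In each direction, therefore, the bounded difference quotients of $\varphi$ have only one limit point, and the graph of the directional derivative is the game cone. □

**THEOREM 5.** *The tangent cones to frontiers of problems (FP) at regular points are exactly the game cones.*

Proof. One inclusion follows from Lemmas 1 and 4. For the other, let $\xi$ range over a game cone, and let $G_\xi,\Lambda_\xi$ be the sets of optimal strategies in (6). They are compact, convex and upper semicontinuous in $\xi$. If $\gamma\in G_\xi$ and $\lambda\in\Lambda_{\xi'}$, then $(\lambda\gamma)\cdot\xi\le0\le(\lambda\gamma)\cdot\xi'$. They therefore form a system of weights, and (2) shows that the cone has bounded trade-offs. Translate its apex to $e$, and apply Theorem 2 and Lemma 1(iii). □

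## 4. Frontiers and Zygmund surfaces

By a quadratic we mean a polynomial of degree at most two. Call $\psi\in C^1(H)$ a *Zygmund function* if there is a constant $C$ such that, on each ball of radius $r\le1$, some quadratic $q$ satisfies $|\nabla\psi-\nabla q|\le Cr$. This is a standard form of the condition that $\nabla\psi$ lie in Zygmund's class [20], that is, that its second differences with step $\eta$ be $O(|\eta|)$. Only the first form will be used. A *Zygmund surface* is a surface which is the graph of such a function.

Any function with Lipschitz gradient is a Zygmund function. So is $\sum_{j\ge0}u_j$, provided that
$$|\nabla^lu_j|\le C\,2^{j(l-2)},\qquad l=0,1,2,3.\tag{7}$$
Indeed, take for $q$ the second order Taylor polynomial of the sum of the terms with $2^j\le1/r$. These terms contribute at most $Cr^2\sum2^j\le Cr$ to the error in the gradient, and the others contribute at most $C\sum2^{-j}\le Cr$.

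We shall use one identity twice. Let $w,z$ be the points of a surface above $y,y'$, and let $d=z-w$. Let $\nu=e/k-p$ and $\nu'=e/k-p'$ be positive, with $p,p'\in H$. Then
$$\sqrt{\nu\nu'}\cdot d=T-\tfrac12\big(\sqrt\nu-\sqrt{\nu'}\big)^2\cdot d,\tag{8}$$
where
$$T=\varphi(y')-\varphi(y)-\tfrac12(p+p')\cdot(y'-y).$$

**THEOREM 6.** *Every Zygmund surface with bounded trade-offs is fractional.*

Proof. We verify (4) with $\lambda=\gamma=\sqrt\nu$, where $\nu$ is the normal. It suffices to consider small $r=|y'-y|$. In (8) we now have $p=\nabla\varphi(y)$ and $p'=\nabla\varphi(y')$. The expression $T$ vanishes for quadratics, so $T=O(r^2)$.

The quadratics belonging to concentric balls of radii $2^{-j}$ and $2^{-j-1}$ have Hessians differing by $O(1)$. The Hessian at radius $r$ is therefore $O(\log(1/r))$, and $|p'-p|=O(r\log(1/r))$, uniformly on compact sets. So the last term of (8) is also $O(r^2)$. □

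We turn to the converse. Fix any problem (FP), let $\partial A$ be the graph of $\varphi$, and let $\Omega\subset H$ be the bounded open set beneath $\mathcal R$. If $w\in\mathcal R$ lies above $y$, and $\lambda\in\Lambda(w)$, $\gamma\in G(w)$, define
$$h=\text{the orthogonal projection of }\log(\lambda/\gamma)\text{ on }H,\qquad \nu=\frac{\lambda\gamma}{\lambda\cdot\gamma}.$$
Call $(y,h,\nu)$ a *triple*. Over a closed ball $B\subset\Omega$ the triples form a compact set, on which $\nu>0$.

**LEMMA 7.** *For almost every $y\in B$ there is a number $m$ such that*
$$|h'-h|\le m|y'-y|\tag{9}$$
*for all triples $(y,h,\nu)$ and $(y',h',\nu')$ with $y'\in B$.*

Proof. The vectors $\lambda$ and $\gamma$ are positive multiples of $\sqrt\nu\exp(h/2)$ and $\sqrt\nu\exp(-h/2)$. Take two triples over $B$, let $d$ be as in (8), and put $\sigma=\sqrt{\nu\nu'}$ and $\delta=h'-h$. Then (2), in both orders, gives
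$$\big(\sigma\exp(-\delta/2)\big)\cdot d\ \le\ 0\ \le\ \big(\sigma\exp(\delta/2)\big)\cdot d.\tag{10}$$
Let $\tau=(y'+h')-(y+h)$. The vector $\tau-d$ differs from $\delta$ by a multiple of $e$, so it may replace $\delta$ in (10). Subtraction then yields
$$\sum_i\sigma_id_i\sinh\tfrac12(d_i-\tau_i)\le0 .$$
Write $\sigma_i\sinh\frac12(d_i-\tau_i)=\kappa_i(d_i-\tau_i)$. By compactness the $\kappa_i$ may be taken between two positive constants. Since $\sum\kappa_id_i^2\le\sum\kappa_id_i\tau_i$, we get $|y'-y|\le|d|\le C|\tau|$.

Thus $y$ is a Lipschitz function of $y+h$. Extend this function to a Lipschitz map $Y:H\to H$. Let $N$ be the set where $Y$ fails to have an invertible derivative. By Rademacher's theorem and the area formula [6], $Y(N)$ is null.

Let $y\in B\setminus Y(N)$. Every point of $Y^{-1}(y)$ is isolated in it. The points $y+h$ arising from triples over $y$ form a connected subset of $Y^{-1}(y)$, being a continuous image of $\Lambda(w)\times G(w)$. Hence $h$ is unique, and by compactness $h'\to h$ as $y'\to y$. Invertibility of the derivative at $y+h$ now gives $|\tau|\le C|y'-y|$ for $y'$ near $y$. This proves (9) for such $y'$, and for the remaining $y'$ it follows from boundedness. □

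Lemma 7 controls the quotient $\lambda/\gamma$. The normal is the product $\lambda\gamma$, and requires a further argument.

**LEMMA 8.** *For almost every $y_0\in\Omega$ there is a constant $C$ such that, for every $r>0$, some quadratic is within $Cr^2$ of $\varphi$ on the ball $B(y_0,r)$.*

Proof. Let $B_m$ be the set of $y\in B$ for which (9) holds. It is closed, by compactness of the set of triples. By Lemma 7 and the Lebesgue density theorem, we may suppose that $y_0$ is a density point of some $B_m$. Since $\varphi$ is Lipschitz, only small $r$ need be considered.

Choose one triple over each $y\in B$ and put $p(y)=e/k-\nu$. Over $y_0$ the vector $h$ is unique, so $\Lambda$ and $G$ are single points there. By upper semicontinuity,
$$\omega(r)=\sup\{|p(y)-p(y_0)|:|y-y_0|\le r\}\to0\qquad(r\to0).$$
Define the affine functions
$$L_y(\eta)=\varphi(y)+\tfrac12\,p(y)\cdot(\eta-y).$$
The quantity $T$ in (8) equals $L_{y'}(y)-L_y(y')$. If $y\in B_m$, then (9) and (10) give $|\sigma\cdot d|\le C|\delta||d|\le C|y'-y|^2$. Hence, for $y,y'\in B(y_0,r)$ with $y\in B_m$,
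$$L_{y'}(y)=L_y(y')+O\big(r^2+r\,\omega(r)^2\big).\tag{11}$$

By density, there are points $y_1,\dots,y_k\in B_m$ within $o(r)$ of the vertices of a regular simplex with centre $y_0$ and circumradius $r/2$. Their barycentric coordinates $\beta_j$ satisfy $|\beta_j|\le C$ and $|\nabla\beta_j|\le C/r$ on $B(y_0,r)$. For any $y$ in this ball we have $L_y=\sum_jL_y(y_j)\beta_j$. Take the value of this function at $y$, and also its gradient, and use (11). The results are
$$\varphi(y)=\sum_jL_{y_j}(y)\,\beta_j(y)+O\big(r^2+r\,\omega(r)^2\big),\tag{12}$$
$$p(y)=2\sum_jL_{y_j}(y)\,\nabla\beta_j+O\big(r+\omega(r)^2\big).\tag{13}$$

The sum in (13) is affine in $y$, so its greatest deviation from its value at $y_0$ is halved when the radius is halved. Consequently, for small $r$,
$$\omega(r/2)\le\tfrac12\omega(r)+C\big(r+\omega(r)^2\big)\le\tfrac23\omega(r)+Cr .$$
Since $\frac23<2^{-1/2}$, iteration gives $\omega(r)=O(\sqrt r)$. The error in (12) is therefore $O(r^2)$, and the sum in (12) is a quadratic. □

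**LEMMA 9.** *For each $\varepsilon>0$ there are a closed set $Z\subset H$, with $\Omega\setminus Z$ of measure less than $\varepsilon$, and a Lipschitz Zygmund function $\psi$ such that*
$$|\varphi(y)-\psi(y)|\le C\operatorname{dist}(y,Z)^2\qquad\text{when }\operatorname{dist}(y,Z)\le1.\tag{14}$$

Proof. Let $Z$ be the set of points of $H$ at which the conclusion of Lemma 8 holds with one large constant. It is closed, because the error of best approximation on $B(y,r)$ is continuous in $y$. By Lemma 8 the constant can be chosen so that $\Omega\setminus Z$ has measure less than $\varepsilon$.

Take a smooth kernel, supported in the unit ball, with integral one and vanishing first and second moments. Let $\varphi_j$ be the convolution of $\varphi$ with this kernel scaled to radius $2^{-j}$. These convolutions reproduce quadratics. Hence, where $\operatorname{dist}(\cdot,Z)\le3\cdot2^{-j}$,
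$$|\varphi-\varphi_j|\le C4^{-j},\qquad|\nabla^l(\varphi_{j+1}-\varphi_j)|\le C2^{j(l-2)}\quad(l\le3).$$
Choose smooth functions $\chi_j$ equal to $1$ within distance $2^{-j}$ of $Z$, equal to $0$ beyond distance $3\cdot2^{-j}$, and with $|\nabla^l\chi_j|\le C2^{jl}$. Then $u_j=\chi_j(\varphi_{j+1}-\varphi_j)$ satisfies (7). As $\nabla\varphi_0$ is bounded and Lipschitz, $\psi=\varphi_0+\sum_{j\ge0}u_j$ is a Lipschitz Zygmund function. If $\operatorname{dist}(y,Z)\le2^{-J}$, then
$$\psi(y)=\varphi_{J+1}(y)+\sum_{j>J}u_j(y)=\varphi(y)+O(4^{-J}),$$
which proves (14). □

**THEOREM 10.** *The frontier of any problem (FP) is contained, apart from a null set, in countably many Zygmund surfaces with bounded trade-offs.*

Proof. Apply Lemma 9 for a sequence $\varepsilon\to0$. By Lemma 1(ii), it is enough to cover the part of the frontier above each $Z\cap\Omega$. Let $y\in Z\cap\Omega$. By (14), $\varphi$ and $\psi$ have the same affine tangent function $l$ at $y$. By Lemma 4 the tangent plane is a game cone, so its normal is positive.

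Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put
$$\tilde\psi=l+\chi\big((\cdot-y)/r\big)(\psi-l).$$
By the product rule, multiplication by a smooth compactly supported function preserves Zygmund functions. Also $\nabla\tilde\psi\to\nabla l$ uniformly as $r\to0$. For small $r$, therefore, the graph of $\tilde\psi$ is a Zygmund surface with bounded trade-offs. Moreover $\tilde\psi=\varphi$ on a neighbourhood of $y$ in $Z$, and countably many such neighbourhoods cover $Z\cap\Omega$. □

Combining Theorems 6 and 10 gives

**COROLLARY 11.** *A subset of $(0,\infty)^k$ can be covered, apart from a null set, by countably many frontiers of problems (FP) if and only if it can be so covered by Zygmund surfaces with bounded trade-offs.* □

By Alexandrov's theorem [6], a convex surface is within $O(r^2)$ of its tangent plane at almost every point. For fractional problems the correct rate is
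$$\rho(r)=r^2\sqrt{\log(1/r)\,\log\log\log(1/r)} .$$

**THEOREM 12.** *(i) For any problem (FP) and almost every $w\in\mathcal E$, there are a vector $\nu>0$ and a constant $C$ such that $\nu\cdot(z-w)\le C\rho(|z-w|)$ for all $z\in F(S)$ near $w$, and $|\nu\cdot(z-w)|\le C\rho(|z-w|)$ for all $z\in\mathcal E$ near $w$.*

*(ii) For each $k\ge2$ there is a problem (FP), with a frontier of positive measure consisting of properly efficient values, such that for almost every $w\in\mathcal E$ and every $\nu\neq0$,*
$$\limsup_{z\to w,\ z\in\mathcal E}\ \frac{\nu\cdot(z-w)}{\rho(|z-w|)}>0 .$$
*In particular, such a $w$ is not a local maximizer on $F(S)$ of any $C^2$ function with nonzero gradient at $w$.*

Proof. (i) Take $\psi$ and $Z$ from Lemma 9. If $I$ is the dyadic cube in $H$ of side $2^{-j}$ containing $y$, and $\mathbf n$ is its outer unit normal, put
$$X_j(y)=|I|^{-1}\int_{\partial I}\nabla\psi\otimes\mathbf n .$$
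Integrals over shared faces cancel, so $(X_j)$ is a matrix valued martingale on each unit dyadic cube. For large $j$, let $q$ be the quadratic belonging to the ball $B(y,\sqrt k\,2^{-j})$. By the divergence theorem, both $X_j(y)$ and $X_{j+1}(y)$ equal $\nabla^2q+O(1)$. Thus the increments are uniformly bounded. A martingale with uniformly bounded increments is almost surely $O(\sqrt{j\log\log j})$ [2].

For almost every $y$, and $2^{-j-1}<|\eta|\le2^{-j}$, it follows that
$$|\psi(y+\eta)-\psi(y)-\nabla\psi(y)\cdot\eta|\le C\big(1+|X_j(y)|\big)4^{-j}=O(\rho(|\eta|)).$$
If $y\in Z\cap\Omega$, then (14) gives the same estimate for $\varphi$, and the normal $\nu$ is positive as in Theorem 10. Now $\mathcal E$ lies on the graph of $\varphi$, and $F(S)$ lies on or below it. Letting $\varepsilon\to0$ and using Lemma 1(ii) completes the proof of (i).

(ii) Let $a$ be a unit vector in $H$, and put
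$$\varphi(y)=1+\frac1{2k}\sum_{j\ge1}4^{-j}\cos(2^ja\cdot y).$$
By (7) this is a Zygmund function. All components of its normals are at least $1/(2k)$. By Theorem 6 and Corollary 3, the part of its graph in a small box about $\varphi(0)e$ is a frontier consisting of properly efficient values. By Fubini's theorem, almost all of this frontier is interior to the box.

For $\eta=2^{-J}a$, Taylor's formula gives
$$\varphi(y+\eta)-\varphi(y)-\nabla\varphi(y)\cdot\eta=-\frac{4^{-J}}{4k}\sum_{j\le J}\cos(2^ja\cdot y)+O(4^{-J}).$$
The law of the iterated logarithm for lacunary series [18] states that, for almost every real $t$ and either sign,
$$\limsup_{J\to\infty}\ \pm\,(J\log\log J)^{-1/2}\sum_{j\le J}\cos(2^jt)=1 .$$
This proves the assertion when $\nu$ is normal to the surface at $w$. For other $\nu$ the upper limit is infinite. Finally, at a local maximum of a $C^2$ function $U$ we would have $\nabla U(w)\cdot(z-w)\le C|z-w|^2$. □

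## 5. Corners

Theorem 6 shows that smooth frontiers may bend in any way. In this section it is shown that corners may not.

A surface $\Gamma$ is *piecewise smooth* if near each point $w$ it is the zero set of $\Psi(\ell_1,\dots,\ell_m)$. Here the $\ell_j$ are $C^2$ functions which vanish at $w$ and have positive, linearly independent gradients. The function $\Psi$ is formed by the operations max and min, and depends on all its arguments. The point is *pure* if $\Psi$ is the maximum of its arguments or their minimum, and is *mixed* otherwise.

A *truncation* of a positive vector is obtained by replacing at least one, but not all, of its components by zero. The surface is in *general position* if, for any three of the $\ell_j$, the following holds on a dense subset of their common zeros:

(GP) no truncation of any of the three gradients lies in the span of the three.

This is an open condition. For $k\ge4$ it holds for all triples of vectors outside a proper algebraic set.

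**LEMMA 13.** *A monotone Boolean function which is not a constant, a conjunction or a disjunction can be reduced, by fixing all but three variables, to $x\vee(y\wedge z)$, to $x\wedge(y\vee z)$, or to the majority of $x,y,z$.*

Proof. Call a minimal set of variables whose truth makes the function true a minterm. There are at least two minterms, and one of them, $I$, has at least two elements. If $\{x\}$ is a minterm, fix the variables outside $I\cup\{x\}$ as false and all but two in $I$ as true. This leaves $x\vee(y\wedge z)$.

Otherwise choose two minterms whose union $U$ is as small as possible, and fix the variables outside $U$ as false. The complements in $U$ of the remaining minterms are nonempty and pairwise disjoint. The function is true exactly when one of these complements contains all the false variables in $U$. If some complement contains two variables $y,z$, take $x$ from another, and fix the rest of $U$ as true. This leaves $x\vee(y\wedge z)$. If all complements are singletons, then $|U|\ge3$. Keep two of them, $y,z$, and any third variable $x\in U$, and fix the rest of $U$ as true. This leaves $x\wedge(y\vee z)$ or the majority. □

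**THEOREM 14.** *Let $k\ge4$, and let $\Gamma$ be a piecewise smooth surface in general position with bounded trade-offs. Then $\Gamma$ is fractional if and only if all its points in $(0,\infty)^k$ are pure. The condition is sufficient for every $k\ge2$, without general position.*

Proof. (⇐) Fix a box $Q$. Let $U_1$ and $U_2$ be the open parts of $\Gamma$ on which it is locally given by a maximum and by a minimum respectively. They cover $\Gamma\cap Q$. On $U_1\cap U_2$ the tangent cone is a plane, so $m=1$ and $\Gamma$ is $C^2$ there.

At each $z\in U_1\cup U_2$ choose a normal $\nu(z)\in\Delta$ to a facet of the tangent cone. It is a positive multiple of the gradient of some $\ell_j$ vanishing at $z$. By Taylor's formula, for $z,w\in\Gamma$,
$$\nu(w)\cdot(z-w)\le C|z-w|^2\quad\text{near a point of }U_1,$$
$$\nu(z)\cdot(z-w)\le C|z-w|^2\quad\text{near a point of }U_2 .$$
The compact sets $(\Gamma\cap Q)\setminus U_2$ and $(\Gamma\cap Q)\setminus U_1$ are disjoint. Choose a Lipschitz function $\theta$, with values in $[0,1]$, equal to $0$ near the first and to $1$ near the second. Put $\lambda=\nu^{1-\theta}$ and $\gamma=\nu^\theta$.

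Near the first set $\lambda(w)\gamma(z)=\nu(w)$, and near the second it equals $\nu(z)$. Near any other point $\gamma$ is Lipschitz, so the product is $\nu(w)+O(|z-w|)$. Thus (4) holds locally, and by compactness on all of $\Gamma\cap Q$. Theorem 2 applies.

(⇒) Suppose there is a mixed point in $(0,\infty)^k$. By Lemma 1 there is a system of weights near it. The sign of $\Psi$ is a monotone Boolean function of the signs of its arguments, and by linear independence all patterns of signs and zeros occur nearby. By Lemma 13 we may therefore move to a point near which $\Gamma$ is given by one of
$$\max(\ell_1,\min(\ell_2,\ell_3)),\qquad\operatorname{median}(\ell_1,\ell_2,\ell_3),\qquad\min(\ell_1,\max(\ell_2,\ell_3)).\tag{15}$$

The common zeros of $\ell_1,\ell_2,\ell_3$ form a manifold $\mathcal M\subset\Gamma$. By Fort's theorem [7], an upper semicontinuous map from a Baire space to the nonempty compact subsets of $\Delta$ is continuous at a dense set of points. Choose $w\in\mathcal M$ at which $G|_{\mathcal M}$ is continuous and (GP) holds. Write $G,\Lambda$ for the weights at $w$, $a_j=\nabla\ell_j(w)$, and $V=\operatorname{span}(a_1,a_2,a_3)$.

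Each $\gamma\in G$ is a limit of members of $G(z)$ as $z\to w$ along any curve in $\mathcal M$. By (2), $(\lambda\gamma)\cdot\xi\le0$ for every $\lambda\in\Lambda$ and every $\xi$ in the tangent space $V^\perp$ of $\mathcal M$. Hence
$$\lambda\gamma\in V\qquad\text{for all }\lambda\in\Lambda,\ \gamma\in G.\tag{16}$$

By Lemma 4, $\operatorname{val}(\xi)$ has the sign of the relevant expression in (15), with $a_j\cdot\xi$ in place of $\ell_j$. Interchanging $G$ and $\Lambda$ replaces $\operatorname{val}(\xi)$ by $-\operatorname{val}(-\xi)$. This preserves (16) and turns the third expression into the first. We may thus assume the first or second, and in either case
$$\operatorname{val}(\xi)\le0\quad\text{implies that at most one }a_j\cdot\xi\text{ is positive}.\tag{17}$$
Neither side of the cone is convex, so neither $G$ nor $\Lambda$ is a single point. Take distinct $\gamma,\gamma'\in G$. The components of $b=\gamma'/\gamma$ are not all equal. Let $W=\operatorname{span}\Lambda$; by (16) its dimension is $2$ or $3$.

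If $\dim W=3$, then $\gamma W=V=\gamma'W$, so $bV=V$. Hence $V$ contains $q(b)a_1$ for every polynomial $q$. A suitable $q$ gives a truncation of $a_1$, contrary to (GP).

If $\dim W=2$, let $s>0$ and put $E_s=((\gamma+s\gamma')W)^\perp$. Since $\gamma+s\gamma'$ is a positive multiple of a member of $G$, we have $\operatorname{val}\le0$ on $E_s$. Choose $\eta\in E_s\setminus V^\perp$. Applying (17) to $\pm\eta$ shows that $a_j\cdot\eta=0$ for some $j$. After a change of sign, $a_i\cdot\eta>0$ for some other $i$. Apply (17) to $\xi+t\eta$, with $\xi\in E_s$ and $t$ large. This gives $a_j\cdot\xi\le0$ on the subspace $E_s$, and so $a_j\in(\gamma+s\gamma')W$. By (16),
$$a_j/(e+sb)\in\gamma W\subset V .$$
One index $j$ serves for infinitely many $s$. Rational functions with distinct poles are linearly independent, so the corresponding vectors $1/(e+sb)$ span all vectors which are constant on the level sets of $b$. Thus $V$ contains a truncation of $a_j$, again contrary to (GP). □

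For instance, a mixed point appears when the attainable sets of two concave problems are united and a ridge of one frontier passes transversally through a smooth part of the other. For $k\ge4$, in general position, no fractional problem reproduces the resulting corner.

When $k=3$ condition (GP) cannot hold, but obstructions remain.

**EXAMPLE 15.** Let $a=(1,3,4)$, $b=(1,1,1)$ and $c=(1,2,3)$. The polyhedral cone
$$\max\big(a\cdot\xi,\ \min(b\cdot\xi,\ c\cdot\xi)\big)=0$$
has bounded trade-offs but is not a game cone. By Lemmas 1 and 4, its translate with apex $e$ is not fractional.

Suppose it were the game cone of $G$ and $\Lambda$. For each $\gamma\in G$, the inequalities $(\lambda\gamma)\cdot\xi\le0$, $\lambda\in\Lambda$, imply $a\cdot\xi\le0$. By the bipolar theorem, $a/\gamma$ is a positive multiple of a member of $\Lambda$.

Take $\xi=(1,-2,1)$, so that $a\cdot\xi=-1$ and $b\cdot\xi=c\cdot\xi=0$. By the proof of Theorem 5 and by Lemma 4, the optimal sets $G_\xi,\Lambda_\xi$ have the game cone $\min(b\cdot\eta,c\cdot\eta)=0$. Hence $G_\xi$ is not a single point. All products of optimal strategies lie in the plane $\xi^\perp$. If $\Lambda_\xi$ were not a single point, this plane would be invariant under multiplication by a nonconstant vector, and would contain a truncation of $b$. It contains none.

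So $\Lambda_\xi=\{\lambda\}$, and $\lambda G_\xi$ generates the same convex cone as $b$ and $c$. Thus $G_\xi$ contains positive multiples $\gamma$ of $b/\lambda$ and $\gamma'$ of $c/\lambda$. Playing the optimal strategy $\gamma'$ against $a/\gamma$ gives $(ac/b)\cdot\xi\le0$. But $(ac/b)\cdot\xi=1-12+12=1$, a contradiction. □

**REMARK 16.** For $k=3$ no explicit classification of the piecewise smooth frontiers is given here, beyond the criteria of Theorems 2 and 5 and the sufficient condition of Theorem 14. Theorems 10 and 12(i) say nothing about frontiers of measure zero. The problems constructed in this paper have linear numerators and denominators, but their feasible sets need not be smooth or polyhedral.
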